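# An Efficient Approximation Scheme for Smooth Integer Programs with Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Karger and Karpinski showed that a feasible smooth 0/1 program of constant degree $d$, with $n$ variables and $K$ constraints, can be solved in time $(Kn)^{O(1/\epsilon^2)}$ up to additive error $\epsilon n^d$ in the objective and the constraints. We give a deterministic algorithm whose running time is $2^{O(1/\epsilon^2)}$ times a fixed polynomial in the input length, provided $n\ge C\epsilon^{-2}\log(K+2)$. In particular, smooth programs with polynomially many constraints have an efficient approximation scheme. If linear constraints may be missed by $\epsilon n$, then $2^{O(1/\epsilon^2)}(K+1)n^d$ operations on real numbers suffice.

The algorithm branches only on constraints that its current point violates. It selects $2^{O(1/\epsilon^2)}$ of them, which is optimal when the constraints are available only through an oracle. Some bound on $K$ in terms of $n$ is necessary unless FPT = W[1].

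## 1 Introduction

A polynomial time approximation scheme (PTAS) may pay for accuracy in the degree of its running time. It is called *efficient* (an EPTAS) if it runs in time $f(\epsilon)L^{O(1)}$ on inputs of length $L$, with an exponent that does not depend on $\epsilon$.

Arora, Karger and Karpinski [AKK99] derived PTASs for many dense problems from one result, their Theorem 1.10. It approximately solves any *smooth* polynomial integer program in time $(Kn)^{O(1/\epsilon^2)}$. Later work made the scheme efficient for a single polynomial, and for a few polynomials at once. The theorem, however, allows polynomially many nonconvex constraints. In that generality, all earlier algorithms that we know of have a running time whose degree grows with $1/\epsilon$.

This paper gives an EPTAS in that generality. Its dependence on $\epsilon$ is $2^{O(1/\epsilon^2)}$ once $n$ exceeds a constant times $\epsilon^{-2}\log(K+2)$. This matches the best bound we know for dense MAX-CUT with no constraints.

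Throughout, $0<\epsilon\le1$ and $n\ge2$. Inputs are rational, and $L\ge n$ is their length in bits. We write $\|\cdot\|$ for the Euclidean norm and $\log$ for the binary logarithm.

### 1.1 Problems Covered

Many constraints arise when one solution has to serve many instances. A *constraint satisfaction instance of arity $d$* consists of distinct $d$-sets of Boolean variables, called scopes, each with a payoff function taking values in $[0,1]$. The value $\mathrm{val}(x)$ of an assignment is its average payoff. Examples are MAX-CUT, MAX-DICUT and MAX-$d$-SAT. In the *simultaneous* problem (see [BKS15]) we have $K$ instances on the same variables and maximize $\min_k\mathrm{val}_k(x)$.

**Theorem 1.1.** *Fix $d\ge2$. Suppose each of the $K$ instances has at least $\Delta n^{d-1}$ scopes, where $\Delta\ge C_d\,\epsilon^{-2}\log(K+2)$ for a suitable constant $C_d$. Then the simultaneous problem can be solved to within additive error $\epsilon$ in deterministic time $2^{O_d(n/(\epsilon^2\Delta))}L^{O(1)}$. If also $\Delta\ge C_d\,\epsilon^{-2}\sqrt n$, the same holds when the number of ones in the assignment is prescribed exactly.*

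For dense instances, where $\Delta=\Omega(n)$, the time is $2^{O(1/\epsilon^2)}L^{O(1)}$.

### 1.2 Methods

The algorithm of [AKK99] guesses an optimum $a$ on a random sample of the variables, and uses the guess to linearize every constraint. The sample must be accurate for all constraints at once. The resulting union bound puts a logarithm into the sample size, and hence puts $1/\epsilon^2$ into the degree of the running time.

We keep a single fractional point $y$ and look for a constraint that it violates. Finding this constraint requires no guessing. Since $a$ satisfies it, its polynomial takes different values at $y$ and $a$. A smooth polynomial is sensitive to only a few directions, so it supplies a short list of moves, one of which brings $y$ closer to $a$. We try them all.

Progress on every constraint is measured by the same quantity, $\|y-a\|^2$. We show that $O(h)$ guessed bits reduce it by $\Omega(h\epsilon^2n)$, where $h$ varies from step to step. Thus $O(1/\epsilon^2)$ bits are guessed in total, however many constraints there are.

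### 1.3 Smooth Programs and the Main Theorem

The first two definitions are from [AKK99].

**Definition 1.2.** A *polynomial integer program* (PIP) asks for $x\in\{0,1\}^n$ maximizing $p_0(x)$ subject to $l_k\le p_k(x)\le u_k$ for $k=1,\dots,K$. The polynomials are given as lists of monomials. We write $d_k$ for the degree of $p_k$ and OPT for the optimum. A point satisfies constraint $k$ *to within $E$* if the value of $p_k$ there lies in $[l_k-E,u_k+E]$.

**Definition 1.3.** A polynomial of degree $d$ is *$c$-smooth* if its monomials of degree $i$ have coefficients of absolute value at most $cn^{d-i}$, for every $i$. A PIP is $c$-smooth if all its polynomials are. We take $c\ge1$.

**Theorem 1.4 (Main theorem).** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Given a feasible $c$-smooth PIP with*
$$n\ge C(c/\epsilon)^2\log(K+2),\tag{1}$$
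*the algorithm runs in time $2^{O(c^2/\epsilon^2)}L^{O(1)}$ and finds $z\in\{0,1\}^n$ such that*

- *$p_0(z)\ge \mathrm{OPT}-\epsilon n^{d_0}$;*
- *each constraint $k$ is satisfied to within $\epsilon n^{d_k}$;*
- *each linear constraint is satisfied to within $O(c\sqrt{n\log(K_1+2)})$, where $K_1$ is the number of linear constraints.*

*All implied constants are absolute. In particular, they do not depend on the degrees.*

*Remark.* Let $c$ be fixed and $K\le n^{O(1)}$. If (1) fails, then $n=O(\epsilon^{-2}\log(2/\epsilon))$ and we can try all assignments. So we have an EPTAS for all $n$. We can also reach error $O(n^{d_k}/\sqrt{\log n})$ in polynomial time.

*Remark.* The error for linear constraints is stated in [AKK99] as $O(\epsilon\sqrt{n\log n})$, while the rounding lemma used there gives $O(c\sqrt{n\log n})$. Theorem 6.2 shows that the extra factor $\epsilon$ cannot be obtained unless P = NP.

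We deduce Theorem 1.4 from a statement about arbitrary PIPs. Replacing $x_i^2$ by $x_i$ repeatedly turns any polynomial into a multilinear one, $p=\sum_S\hat p_S\prod_{i\in S}x_i$, with the same values on $\{0,1\}^n$.

**Definition 1.5.** For $T\subseteq[n]$, let $g_T\in\mathbb R^n$ have entry $\hat p_{T\cup\{i\}}$ at each $i\notin T$, and entry $0$ at each $i\in T$. The *roughness* of $p$ is $\rho(p)=\sum_T\|g_T\|$.

Put $\gamma_k=\lceil\sqrt{\log(2k+2)}\,\rceil$.

**Theorem 1.6.** *Given any feasible PIP and an integer $t\ge1$, let*
$$E_k=\big(\sqrt{n/t}+6\gamma_k\big)\rho(p_k).$$
*In deterministic time $2^{O(t)}L^{O(1)}$ one can find $z\in\{0,1\}^n$ that has $p_0(z)\ge\mathrm{OPT}-E_0$ and satisfies each constraint $k$ to within $E_k$. If constraint $k$ is linear, it is satisfied to within $6\gamma_k\rho(p_k)$.*

**Theorem 1.7.** *Fix $d\ge1$, and drop the sharper guarantee for linear constraints. For PIPs of degree at most $d$, the remaining conclusions of Theorem 1.6 can be achieved deterministically with $2^{O(t)}(K+1)n^d$ operations on real numbers (arithmetic, comparisons and square roots). The same holds for Theorem 1.4, under its hypotheses, with $t=O(c^2/\epsilon^2)$.*

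### 1.4 Related Work

Fernandez de la Vega [FdlV96] found a PTAS for dense MAX-CUT independently of [AKK99]. Efficient schemes for dense problems followed in [GGR98, FK99, AFKK03]. Mathieu and Schudy [MS08] gave a randomized scheme with dependence $2^{O(1/\epsilon^2)}$; see also [Yar14]. When these methods are applied to $K$ polynomials, by decomposing each one or by a union bound, the exponent grows with $K$.

Convex hierarchies give schemes for one dense objective, also over large alphabets [YZ14, MR17]. Fotakis, Lampis and Paschos [FLP16] treat the case $K=1$, $\Delta=n^{\Omega(1)}$ of Theorem 1.1 in time $2^{O(n\log n/(\epsilon^3\Delta))}$; see also [JKR19].

For many polynomials, the closest recent work is by Bernasconi, Castiglioni, Celli and Farina [BCCF26]. They cover the joint value set of $K$ polynomials with $n^{O(\log(Kn)/\epsilon^2)}$ points, under a bounded-range assumption and on more general domains than ours. Our algorithm constructs no such cover.

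On the deterministic side, Ivan and Vladu [IV26] compute in nearly linear time a weak regularity decomposition of one matrix into $O(\epsilon^{-2}\log^2(1/\epsilon))$ cut matrices. The usual optimization over such a decomposition is exponential in that number. For MAX-CUT, Theorem 1.7 needs $2^{O(1/\epsilon^2)}n^2$ real operations.

Several of our ingredients are borrowed.

- Branching on a violated constraint to approach an unknown solution appears in algorithms for satisfiability [Sch99], closest string [GNR03] and clustering [BHI02].
- The squared-distance potential is that of the subgradient method. Its role in weak regularity is explained in [TTV09, IV26].
- Enumeration in a leading eigenspace is used in [ABS15], among other places.
- We use Jacobi rotations, Liberty's matrix sketch [Lib13], pessimistic estimators [Rag88] and multiplicative weights [AHK12].

Our contribution is to charge the guesses for all the nonconvex constraints to one potential, at the rate given by Lemma 3.6.

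### 1.5 Organization

Section 2 illustrates the method on simultaneous MAX-CUT. Section 3 proves Theorems 1.4, 1.6 and 1.7. Section 4 derives Theorem 1.1 and a Helly-type theorem. Section 5 treats larger alphabets, and Section 6 contains the lower bounds.

## 2 The Technique: An Overview

We are given $K$ graphs on $[n]$, with adjacency matrices $A_k$ and $m_k$ edges. In this section only, a cut is a vector in $\{-1,1\}^n$, so that
$$\mathrm{cut}_k(x)=\tfrac12m_k-\tfrac14x^\top A_kx .$$
Each graph has a target value, and an unknown cut $a$ meets all the targets. We seek $y\in[-1,1]^n$ that misses none by more than $\epsilon n^2$.

### 2.1 Learning from a Missed Target

Suppose $y$ misses a target by more than this, for a graph whose matrix $A$ has rows $r_1,\dots,r_n$. Then
$$\epsilon n^2<\tfrac14(y+a)^\top A(y-a)\le\tfrac12\sum_j|\langle r_j,a-y\rangle| .$$
For a uniformly random $j$, the mean of $|\langle r_j,a-y\rangle|$ therefore exceeds $2\epsilon n$. Suppose we are told the sign $\sigma$ of this inner product. Let $y'$ be $y+2\epsilon\sigma r_j$, clipped to the cube. Then
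$$\|y'-a\|^2\le\|y-a\|^2-4\epsilon|\langle r_j,a-y\rangle|+4\epsilon^2n,$$
so the squared distance falls by at least $4\epsilon^2n$ in expectation.

### 2.2 Guessing the Signs

Start from $y=0$, at squared distance $n$ from $a$. The expected number of steps before all targets are nearly met is at most $1/(4\epsilon^2)$. By Markov's inequality, $\lceil1/\epsilon^2\rceil$ steps suffice with probability at least $3/4$. So we try all $2^{\lceil1/\epsilon^2\rceil}$ sign sequences. The number of graphs affects only the cost of a step and the error of the final rounding.

Trying every row in place of a random one would cost a factor $n$ per step. In the next section we avoid this by moving along leading eigenvectors.

## 3 Approximating Polynomial Integer Programs

We first bound the variation of a polynomial by a quadratic form of trace at most one (Section 3.1), and show that a fractional solution is enough (Section 3.2). We then approximately diagonalize the form (Section 3.3) and use it to drive the search (Section 3.4). At fractional points, polynomials are always evaluated in multilinear form.

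### 3.1 Preliminary Observations

**Lemma 3.1.** *A $c$-smooth polynomial of degree $d$ has roughness at most $11cn^{d-1/2}$.*

*Proof.* Let $|S|=s\ge1$. There are $\binom{s-1+r}{r}$ monomials of degree $s+r$ whose set of variables is $S$. Hence
$$|\hat p_S|\le cn^{d-s}\sum_{r\ge0}\binom{s-1+r}{r}n^{-r}=cn^{d-s}(1-1/n)^{-s}\le4cn^{d-s}.$$
It follows that $\rho(p)\le\sum_{j<d}\binom nj\sqrt n\cdot4cn^{d-j-1}\le4ec\,n^{d-1/2}$. □

For each nonzero $g_T$ choose a weight $w_T$ with $\|g_T\|\le w_T\le2\|g_T\|$. In rational arithmetic we take a power of two, and in real arithmetic we take $\|g_T\|$. Summing over these $T$, set
$$W=\sum_Tw_T,\qquad Q=\frac1W\sum_T\frac{g_Tg_T^\top}{w_T}.\tag{2}$$
For constant $p$, set $W=0$ and $Q=0$. Thus $\rho(p)\le W\le2\rho(p)$. A monomial on $S$ contributes to only $|S|$ vectors $g_T$, so $W$ and $Q$ can be computed in polynomial time. We write $W_k,Q_k$ for those of $p_k$.

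**Lemma 3.2.** *The matrix $Q$ is positive semidefinite and $\operatorname{tr}Q\le1$. For all $x,y\in[0,1]^n$,*
$$|p(x)-p(y)|\le\sum_T|\langle g_T,x-y\rangle|\le W\sqrt{(x-y)^\top Q(x-y)} .$$

*Proof.* The trace is $W^{-1}\sum_T\|g_T\|^2/w_T\le1$. The gradient of $p$ at a point $\xi$ is $\sum_T(\prod_{i\in T}\xi_i)g_T$, and on the cube the products lie in $[0,1]$. The mean value theorem gives the first inequality. The second is the Cauchy–Schwarz inequality with weights $w_T$. □

### 3.2 Rounding a Fractional Point

The next lemma is an instance of Raghavan's method [Rag88], arranged so that all numbers stay rational.

**Lemma 3.3.** *Given a rational $y\in[0,1]^n$, one can find in deterministic polynomial time a point $z\in\{0,1\}^n$ with $|p_k(z)-p_k(y)|\le6\gamma_k\rho(p_k)$ for $k=0,\dots,K$.*

*Proof.* Ignore constant polynomials. Let $D_{k,i}$ be the sum of the absolute values of the coefficients of $p_k$ on sets containing $i$, divided by $W_k$. The vector $(W_kD_{k,i})_i$ is the sum of the entrywise absolute values of the vectors $g_T$ of $p_k$. By the triangle inequality, $\sum_iD_{k,i}^2\le1$.

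We replace $y_i$ by $z_i$ for $i=1,\dots,n$ in turn. Let $X_{k,i}$ be the change in $p_k/W_k$ at step $i$. By multilinearity, it equals $z_i-y_i$ times a number of absolute value at most $D_{k,i}$ that does not depend on $z_i$. If $z_i$ were $1$ with probability $y_i$, then $X_{k,i}$ would have mean $0$ and second moment at most $D_{k,i}^2/4$.

Let $\psi(s)=1+s+s^2/2$, which is always at least $1/2$, and define
$$\Phi_i=\sum_k\sum_{\sigma=\pm1}\frac1{(k+1)^2}\prod_{j\le i}\frac{\psi(\sigma\gamma_kX_{k,j})}{1+\gamma_k^2D_{k,j}^2/8}.$$
The random choice would give $\mathbb E\,\Phi_i\le\Phi_{i-1}$. We choose the $z_i$ that makes $\Phi_i$ smaller, so $\Phi_n\le\Phi_0<4$.

For every real $s$ we have $\ln\psi(s)\ge s-s^2$. For $s\ge-1/2$ this follows from $\ln(1+s)\ge s-s^2$, and for $s<-1/2$ it follows from $s-s^2<-3/4<-\ln2$. Each term of $\Phi_n$ is below $4$. Taking its logarithm gives
$$\sigma\gamma_k\sum_jX_{k,j}-\tfrac98\gamma_k^2\le2\ln(2k+2)\le(2\ln2)\gamma_k^2 .$$
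Hence $|\sum_jX_{k,j}|\le3\gamma_k$. Multiply by $W_k\le2\rho(p_k)$. □

### 3.3 Finding the Sensitive Directions

**Definition 3.4.** A *$\delta$-sketch* of $Q$ consists of orthonormal vectors $f_1,\dots,f_r$ and numbers $\lambda_1\ge\dots\ge\lambda_r\ge0$ such that $\sum_i\lambda_i\le1$ and $Q-\sum_i\lambda_if_if_i^\top$ has operator norm at most $\delta$.

An eigendecomposition is a $0$-sketch. The next lemma deals only with computing one approximately. Part (b) is Liberty's Frequent Directions algorithm [Lib13], with an approximate diagonalization step.

**Lemma 3.5.** *Let $Q$ be an $n\times n$ positive semidefinite matrix of trace at most $1$, and let $0<\delta<1$.*

*(a) If $Q$ is rational, a rational $\delta$-sketch can be computed in time polynomial in $1/\delta$ and the length of $Q$.*

*(b) If $Q$ is given as $\sum_{j=1}^ms_js_j^\top$, a $\delta$-sketch can be computed with $(2/\delta)^{O(1)}m(n+\log m)$ real operations.*

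*Proof.* Let $A$ be positive semidefinite with trace at most $1$. Write $\mathrm{off}(A)$ for the sum of the squares of its off-diagonal entries, so that $\mathrm{off}(A)\le1$. Rotating basis vectors $i$ and $j$ through an angle $\varphi$ replaces $A_{ij}$ by
$$\alpha(\varphi)=A_{ij}\cos2\varphi+\tfrac12(A_{jj}-A_{ii})\sin2\varphi$$
and changes $\mathrm{off}(A)$ by $2\alpha(\varphi)^2-2A_{ij}^2$. The function $\alpha$ has a zero in $[0,\pi/2]$. Since $A_{ij}^2\le A_{ii}A_{jj}$, we have $|\alpha'|\le A_{ii}+A_{jj}\le1$.

(a) Put $\tau=\delta/n$ and $N=\lceil2/\tau\rceil$. The angles $2\arctan(s/N)$, for $s=0,\dots,N$, have rational sine and cosine, and one of them is within $\tau/2$ of a zero of $\alpha$. Start from $A=Q$. While some off-diagonal entry exceeds $\tau$ in absolute value, one of these rotations lowers $\mathrm{off}(A)$ by at least $\tau^2$.

We stop after at most $\tau^{-2}$ rotations. Each has a common denominator at most $2N^2$, so all numbers have polynomial length. Deleting the remaining off-diagonal entries preserves the trace and costs at most $n\tau=\delta$ in operator norm. Finally, sort the diagonal.

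(b) Put $\ell=\lceil2/\delta\rceil$ and $\tau=\delta/(2m\ell)$. We maintain a matrix $\sum_i\lambda_if_if_i^\top$ with fewer than $\ell$ orthonormal vectors and nonnegative weights, starting from zero. For each $j$ we do the following.

1. Add $s_js_j^\top$, extending the basis by one Gram–Schmidt step if necessary. In this basis the matrix has order at most $\ell$.
2. Rotate until all off-diagonal entries are at most $\tau$ in absolute value, and delete them.
3. If there are now $\ell$ vectors, subtract the least weight $\mu_j$ from every weight and discard a vector of weight zero. Otherwise put $\mu_j=0$.

Round $j$ changes the trace by $\|s_j\|^2-\ell\mu_j$. So the trace stays at most $1$, and $\sum_j\mu_j\le1/\ell$. The round adds at most $\ell\tau+\mu_j$ to the error in operator norm, for a total of at most $\delta$.

With square roots, a rotation can make the largest off-diagonal entry exactly zero. This multiplies $\mathrm{off}(A)$ by at most $1-1/\ell^2$. Step 2 therefore needs $O(\ell^2\log(1/\tau))$ rotations of the small matrix. Their product is then applied to the basis in $O(n\ell^2)$ operations. □

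### 3.4 Branching on a Violated Constraint

Fix $t$. Choose $\theta$ with $\frac14\sqrt{n/t}\le\theta\le\frac12\sqrt{n/t}$, for instance a power of two, and set
$$\eta=\theta/2,\qquad\delta=1/(32t).$$
Then
$$\delta n\le\theta^2/2,\qquad n/4\le16t\eta^2,\qquad\theta W\le\sqrt{n/t}\;\rho(p).\tag{3}$$
For each polynomial $p$ fix a $\delta$-sketch of its matrix $Q$. For an integer $h\ge1$, the *moves of cost $h$* are the elements of
$$M_h(p)=\Big\{\sum_{i\le\min(h,r)}v_if_i\ :\ v_i\in\mathbb Z,\ \sum_i|v_i|\le h\Big\}.$$
Their number is at most $\sum_{v\in\mathbb Z^h}2^{h-\|v\|_1}=6^h$. The key fact is that some move makes progress in proportion to its cost.

**Lemma 3.6.** *Let $a,y\in[0,1]^n$ satisfy $|p(a)-p(y)|>\theta W$. Then there are $h\ge1$ and $m\in M_h(p)$ with*
$$\|y+\eta m-a\|^2\le\|y-a\|^2-h\eta^2 .$$

*Proof.* Put $\zeta_i=\langle f_i,a-y\rangle$ and $Z_j=\sum_{i\le j}\zeta_i^2$. By Lemma 3.2, (3) and $\|a-y\|^2\le n$,
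$$\sum_i\lambda_i\zeta_i^2\ge(a-y)^\top Q(a-y)-\delta n>\theta^2/2=2\eta^2 .$$
With $\lambda_{r+1}=0$, summation by parts gives
$$\sum_i\lambda_i\zeta_i^2=\sum_j(\lambda_j-\lambda_{j+1})Z_j,\qquad\sum_j(\lambda_j-\lambda_{j+1})\,j=\sum_i\lambda_i\le1 .$$
So some $j\le r$ has $Z_j>2\eta^2j$.

For $i\le j$, let $v_i$ be $\zeta_i/\eta$ rounded towards zero, and let $m=\sum_{i\le j}v_if_i$. The squared distance falls by
$$G=\sum_{i\le j}\big(\zeta_i^2-(\zeta_i-\eta v_i)^2\big).$$
Since $|\zeta_i-\eta v_i|\le\eta$, we have $G\ge Z_j-\eta^2j\ge\eta^2j$. Since $|\zeta_i|=\eta|v_i|+|\zeta_i-\eta v_i|$, we also have $G\ge\eta^2\sum v_i^2\ge\eta^2\sum|v_i|$. Take $h=\max(j,\sum|v_i|)$. □

Let $P\subseteq[0,1]^n$ be a nonempty polytope and let $\Pi$ be the Euclidean projection onto $P$. Projection does not increase the distance to any point of $P$. The algorithm makes the single call Search$(\Pi(\frac12,\dots,\frac12),\,16t)$.

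> **Algorithm** Search$(y,b)$
>
> *Input:* a point $y\in P$ and an integer budget $b\ge0$.
>
> 1. If $y$ fails to satisfy some constraint $k$ to within $\theta W_k$, *select* the first such $k$. Otherwise *record* $y$ and put $k=0$.
> 2. For $h=1,\dots,b$ and each $m\in M_h(p_k)$, call Search$(\Pi(y+\eta m),\,b-h)$.

**Lemma 3.7.** *There are at most $12^{16t}$ calls. If $a\in P$ satisfies every constraint that is ever selected, then some recorded point $y$ has $|p_0(y)-p_0(a)|\le\theta W_0$.*

*Proof.* We claim that a call with budget $b$ generates at most $12^b$ calls, itself included. This follows by induction from
$$1+\sum_{h=1}^b6^h12^{b-h}=12^b+1-6^b\le12^b .$$

Say that a call $(y,b)$ is *good* if $\|y-a\|^2\le b\eta^2$. The first call has $\|y-a\|^2\le n/4$, so it is good by (3). Take a good call of least budget, and let $k$ be the index it uses.

Suppose $|p_k(y)-p_k(a)|>\theta W_k$. Lemma 3.6 gives a move $m$ of cost $h\ge1$ with
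$$0\le\|\Pi(y+\eta m)-a\|^2\le(b-h)\eta^2 .$$
Thus $h\le b$, so the algorithm makes this call. It is good and has a smaller budget, a contradiction.

Hence $|p_k(y)-p_k(a)|\le\theta W_k$. This is impossible for a selected constraint, because $a$ satisfies it. So $k=0$ and $y$ is recorded. □

### 3.5 Proof of the Main Theorem

*Proof of Theorem 1.6.* Let $P$ be the set of points of $[0,1]^n$ that satisfy all the linear constraints. Compute the sketches by Lemma 3.5(a) and run the search. Apply Lemma 3.7 with $a$ an optimum of the PIP. It shows that some point is recorded, and that the recorded point $y$ of largest objective value has $p_0(y)\ge\mathrm{OPT}-\theta W_0$.

This point satisfies every constraint $k$ to within $\theta W_k$, and it satisfies the linear constraints exactly. Round it by Lemma 3.3. The error bounds follow from (3).

It remains to bound the cost of a call. Projection onto $P$ is a rational convex quadratic program, and such programs can be solved exactly in polynomial time [KTK79]. Moreover, $\Pi(x)$ is the orthogonal projection of $x$ onto the affine hull of some face of $P$. Each such projection is a rational affine map of length $L^{O(1)}$. So each level of the recursion multiplies the common denominator of $y$ by an integer of $(Lt)^{O(1)}$ bits. The depth is at most $16t$, so every call takes time $(Lt)^{O(1)}$. □

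On an infeasible PIP the algorithm halts within the same time, possibly with no output.

*Proof of Theorem 1.4.* Number the linear constraints first and take $t=\lceil(22c/\epsilon)^2\rceil$. By Lemma 3.1,
$$E_k\le11c\,n^{d_k}\Big(\frac1{\sqrt t}+\frac{6\gamma_K}{\sqrt n}\Big).$$
This is at most $\epsilon n^{d_k}$ when $n\ge(132c\gamma_K/\epsilon)^2$, which follows from (1) for a suitable $C$. A $c$-smooth linear polynomial has roughness at most $c\sqrt n$, so its error is at most $6\gamma_{K_1}c\sqrt n$. □

### 3.6 Linearly Many Operations

*Proof of Theorem 1.7.* Take $P=[0,1]^n$ and treat the linear constraints like the others. Projection is now coordinatewise clipping, and the error analysis is unchanged.

The sum (2) has $O(n^{d-1})$ terms, so Lemma 3.5(b) produces each sketch in $t^{O(1)}n^d$ operations. A call takes $O(tn)$ operations to form its point and $O((K+1)n^d)$ to evaluate the polynomials. Each of the $n$ rounding steps evaluates one partial derivative of each polynomial, in $O((K+1)n^{d-1})$ operations. Lemma 3.7 now gives the bound. □

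## 4 Applications

### 4.1 Simultaneous Constraint Satisfaction

*Proof of Theorem 1.1.* Consider one instance with $m\ge\Delta n^{d-1}$ scopes, and let $p$ be the multilinear form of its value. Let $\deg S$ be the number of scopes containing $S$. The coefficients of a single payoff function are at most $2^d$ in absolute value, so $|\hat p_S|\le2^d\deg(S)/m$.

For sets of size $s$ we have $\deg S\le n^{d-s}$ and $\sum_S\deg S=\binom dsm$. Hence $\sum_{|S|=s}\hat p_S^{\,2}\le8^dn^{d-s}/m$. By the Cauchy–Schwarz inequality,
$$\rho(p)\le\sum_{s=1}^d\Big(n^{s-1}\cdot s\sum_{|S|=s}\hat p_S^{\,2}\Big)^{1/2}=O_d(\Delta^{-1/2}).$$

For each multiple $v$ of $\epsilon/3$ in $[0,1]$, apply Theorem 1.6 to the constraints $v\le\mathrm{val}_k(x)\le1$. Keep the best output. With $t=\lceil C_d\,n/(\epsilon^2\Delta)\rceil$ and $C_d$ large, all errors are at most $\epsilon/3$. The largest feasible $v$ is within $\epsilon/3$ of the optimum. This proves the first claim.

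If the number of ones is prescribed, list that linear constraint first. It has roughness $\sqrt n$, so it is missed by at most $12\sqrt n$. We meet it exactly by flipping at most that many variables, which moves the point a distance $O(n^{1/4})$. By the first inequality of Lemma 3.2, each value changes by $O_d(n^{1/4}\Delta^{-1/2})\le\epsilon/3$. □

If all payoffs are satisfiable Boolean predicates, every value is at least $2^{-d}$ at the centre of the cube. Lemma 3.3 then shows that the optimum without a cardinality constraint is at least $2^{-d}-\epsilon$. In that case the additive guarantee gives an approximation ratio of $1-O_d(\epsilon)$.

### 4.2 A Helly-Type Theorem

Convex sets obey an approximate Helly theorem that does not involve the dimension [ABMT20]. Our search gives one for smooth constraints, which need not be convex.

**Theorem 4.1.** *There is an absolute constant $C'$ with the following property. Let a finite family of $c$-smooth multilinear constraints be given. If every subfamily of at most $2^{C'c^2/\epsilon^2}$ constraints has a solution in $[0,1]^n$, then some point of $[0,1]^n$ satisfies every constraint $k$ to within $\epsilon n^{d_k}$.*

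*Proof.* Run the search with $P=[0,1]^n$, $p_0=0$ and $t=\lceil(11c/\epsilon)^2\rceil$. It selects at most $12^{16t}$ constraints, and for large $C'$ these have a common solution. By Lemma 3.7 some point is recorded. By (3) and Lemma 3.1, that point has the required property. □

## 5 Larger Alphabets

Now let the variables take values in $[q]$, where $q\ge2$. A *$d$-ary average* is a function
$$F(x)=n^{-d}\sum_{I\in[n]^d}\phi_I(x_{I_1},\dots,x_{I_d}),\qquad\phi_I:[q]^d\to[-1,1],$$
where $\phi_I=0$ if $I$ has a repeated index. The functions $\phi_I$ are given as tables. We minimize $F_0$ subject to $F_k\le u_k$ for $k=1,\dots,K$, where all the $F_k$ are $d$-ary averages. The method of Section 2 applies, with relative entropy in place of squared distance.

**Theorem 5.1.** *Suppose the program is feasible and $n\ge Cd^2\epsilon^{-2}\log(K+2)$ for a suitable absolute constant $C$. A randomized algorithm running in time $2^{O(d^3\log^2q/\epsilon^2)}L^{O(1)}$ finds, with probability at least $2/3$, a point $z\in[q]^n$ with $F_0(z)\le\mathrm{OPT}+2\epsilon$ and $F_k(z)\le u_k+2\epsilon$ for all $k\ge1$.*

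*Proof.* A fractional point $y$ is a list of distributions $y_i$ on $[q]$, and $F(y)$ is the mean of $F$ under their product. Put $\eta=\epsilon/(2d)$ and $D=\lceil4\ln q/\eta^2\rceil$. We grow a tree of depth $D$ whose root is the uniform point.

At a node $y$, let $F$ be the first $F_k$ with $k\ge1$ and $F_k(y)>u_k+\epsilon$. If there is none, record $y$ and let $F=F_0$. Choose a position $r\in[d]$ and indices $I_s\in[n]$ for $s\ne r$, uniformly and independently. For $s>r$, draw a label $\alpha_s$ from $y_{I_s}$. The node has one child $y'$ for each choice of labels $\alpha_1,\dots,\alpha_{r-1}$, defined by
$$y_i'(\beta)=\frac{y_i(\beta)\,(1-\eta g_i(\beta))}{1-\eta\langle g_i,y_i\rangle}.$$
Here $g_i(\beta)$ is $\phi_I(\alpha_1,\dots,\alpha_d)$ with $I_r=i$ and $\alpha_r=\beta$.

Let $a$ be an optimum, and follow the path on which $\alpha_s=a_{I_s}$ for all $s<r$. Call a node *successful* if it is recorded and $F_0(y)\le F_0(a)+\epsilon$. At every other node $F(y)-F(a)>\epsilon$. Replacing $y$ by $a$ in one position at a time gives a telescoping sum, so
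$$\mathbb E\ \frac1n\sum_i\big(\langle g_i,y_i\rangle-g_i(a_i)\big)=\frac{F(y)-F(a)}d>2\eta .$$

The potential $\frac1n\sum_i\ln(1/y_i(a_i))$ is nonnegative and starts at $\ln q$. In one step, $\ln(1/y_i(a_i))$ changes by
$$\ln(1-\eta\langle g_i,y_i\rangle)-\ln(1-\eta g_i(a_i))\le-\eta\big(\langle g_i,y_i\rangle-g_i(a_i)\big)+\eta^2 .$$
So each step from an unsuccessful node lowers the potential by at least $\eta^2$ in expectation. The expected number of steps taken before a success is therefore at most $\ln q/\eta^2$. By Markov's inequality, the path contains a successful node with probability at least $3/4$.

Take the recorded $y$ with least $F_0(y)$, and draw the $z_i$ independently from the $y_i$. Changing one variable changes any $F_k$ by at most $2d/n$. The bounded differences inequality [McD89] gives
$$\Pr\big[|F_k(z)-F_k(y)|>\epsilon\big]\le2e^{-\epsilon^2n/(2d^2)}.$$
For large $C$ these probabilities sum to at most $1/20$. Finally, the tree has at most $(D+1)q^{(d-1)D}$ nodes, and each takes time polynomial in $L$ and $D$. □

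## 6 Hardness Results

We twice use the fourth moment bound [Ber97]: if the $s_j$ are 4-wise independent uniform signs and $r$ is a real vector, then
$$\mathbb E\Big|\sum_js_jr_j\Big|\ge\|r\|/\sqrt3.\tag{4}$$

### 6.1 The Number of Constraints Examined

Call $y\in[0,1]^n$ an *$\epsilon$-solution* if it satisfies every constraint $k$ to within $\epsilon n^{d_k}$. A *violation oracle* takes a point and returns a constraint showing that it is not an $\epsilon$-solution, if there is one. The proof of Theorem 4.1 works for any choice of violated constraint. So, for fixed $c$, our search finds an $\epsilon$-solution of a feasible family with $2^{O(1/\epsilon^2)}$ queries.

This is optimal. The argument resembles the oracle lower bounds for the diameter of a convex body in [BGK+01].

**Theorem 6.1.** *For all small $\epsilon$ and infinitely many $n$, the following hold for 4-smooth multilinear constraints of degree at most two.*

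*(a) Some family has no $\epsilon$-solution, although any $2^{\Omega(1/\epsilon^2)}$ of its members have a common 0/1 solution.*

*(b) Suppose a randomized algorithm sees the constraints only through a violation oracle, and finds an $\epsilon$-solution of every feasible family with probability at least $2/3$. Then it makes $2^{\Omega(1/\epsilon^2)}$ queries in the worst case.*

*Proof.* Let $\epsilon<1/64$. Let $N$ be the largest power of two not exceeding $1/(256\epsilon^2)$, and let $H$ be an $N\times N$ Hadamard matrix. Split $n=2Nb$ variables into $2N$ blocks of size $b$. Let $\xi,\zeta\in[-1,1]^N$ list the averages of $2x_i-1$ over the first $N$ and the last $N$ blocks. The family $\mathcal C$ consists of
$$b^2\xi^\top H\zeta\ge b^2N^{3/2}/2\qquad\text{and}\qquad b\langle s,\zeta\rangle\le bN/32\quad\text{for all }s\in\{-1,1\}^N .$$
These polynomials in $x$ are multilinear and 4-smooth.

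(a) We have $\epsilon n^2\le b^2N^{3/2}/4$. An $\epsilon$-solution would therefore satisfy $N^{3/2}/4\le\xi^\top H\zeta\le N\|\zeta\|$, so that $\|\zeta\|_1\ge\|\zeta\|^2\ge N/16$. It would then miss the constraint for $s=\operatorname{sign}\zeta$ by at least $bN/32=n/64>\epsilon n$. So there is no $\epsilon$-solution.

Now choose $\zeta\in\{-1,1\}^N$ uniformly and put $\xi=\operatorname{sign}(H\zeta)$, with $\operatorname{sign}0=1$. This defines a 0/1 point $a$. The value $\xi^\top H\zeta=\|H\zeta\|_1$ is at most $N^{3/2}$, and by (4) its mean is at least $N^{3/2}/\sqrt3$. So $a$ satisfies the quadratic constraint with probability at least $2/\sqrt3-1>1/7$. By Hoeffding's inequality, it violates a given linear constraint with probability at most $e^{-N/2048}$. Hence any subfamily of at most $e^{N/2048}/7$ constraints has a 0/1 solution.

(b) Condition $a$ on satisfying the quadratic constraint, and let $\mathcal C_a$ consist of the members of $\mathcal C$ that $a$ satisfies. The oracle returns the first admissible answer in a fixed order of $\mathcal C$.

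Fix the coins of an algorithm that makes at most $R$ queries. Run it on $\mathcal C$, treating its output as one more query. By (a), every query returns a constraint. Each of these is absent from $\mathcal C_a$ with probability at most $7e^{-N/2048}$. If none is absent, the run on $\mathcal C_a$ is identical and fails. So the success probability is at most $7(R+1)e^{-N/2048}$. □

### 6.2 The Error in Linear Constraints

Charikar, Newman and Nikolov [CNN11] proved that it is NP-hard to tell discrepancy zero from discrepancy $\Omega(\sqrt n)$, for systems of $O(n)$ sets. With polynomially many constraints, their idea of taking signed sums of equations gives a further factor $\sqrt{\log n}$.

**Theorem 6.2.** *There is a constant $\kappa>0$ for which the following task is NP-hard. Given $n^{O(1)}$ linear 5-smooth equations that have a 0/1 solution, find a 0/1 point satisfying all of them to within $\kappa\sqrt{n\log n}$.*

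*Proof.* For some $\beta>0$ it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a $\beta$ fraction of the clauses, even if each variable occurs exactly five times [Fei98]. Take such a formula with $m$ clauses. For clause $j$ add 0/1 variables $v_j,v_j'$, and let $r_j$ be the sum of its three literals minus $1+v_j+v_j'$. There are $n=13m/5$ variables in all.

Split the clauses into $b=\lceil\log m\rceil$ blocks of size at most $w=\lceil m/b\rceil$. Take an explicit 4-wise independent family of $m^{O(1)}$ vectors in $\{-1,1\}^m$ [ABI86], and include every vector obtained from these by negating some of the blocks. For each of the resulting $m^{O(1)}$ vectors $s$, impose $\sum_js_jr_j=0$. These equations are 5-smooth.

If the formula is satisfiable, all the $r_j$ can be made zero. In the other case, fix any 0/1 point, and let $n_J$ be the number of clauses it falsifies in block $J$. Each such clause has $|r_j|\ge1$. By (4),
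$$\mathbb E\sum_J\Big|\sum_{j\in J}s_jr_j\Big|\ge\sum_J\sqrt{n_J/3}\ge\frac{\beta m}{\sqrt{3w}}=\Omega(\sqrt{n\log n}).$$
Choose an $s$ that attains at least the mean, and negate the blocks with negative sum. The corresponding equation is missed by this amount. □

### 6.3 The Bound on the Number of Constraints

Hypothesis (1) cannot simply be deleted. The following reduction adapts the one of Cygan et al. [CLP+16] for closest string.

**Theorem 6.3.** *Unless FPT = W[1], no algorithm with running time $f(\epsilon)L^{O(1)}$, for computable $f$, finds for every feasible 1-smooth linear PIP a 0/1 point satisfying all constraints to within $\epsilon n$.*

*Proof.* We reduce from finding a clique of size $k\ge2$ in a graph on $N$ vertices. Greedily assign to the vertices $v$ words $c_v\in\{0,1\}^\ell$ at pairwise Hamming distance at least $\ell/4$, with $\ell=O(\log N)$. The variables form $k$ blocks $x^1,\dots,x^k$ of length $\ell$. The distance from a block to a fixed word is a linear function. We impose two kinds of constraints.

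1. $\operatorname{dist}(x^i,s)\ge\ell/16$, for each $i$ and each word $s$ at distance at least $\ell/16$ from all the $c_v$.
2. $\operatorname{dist}(x^i,c_u)+\operatorname{dist}(x^j,c_v)\ge\ell/4$, for $i\ne j$ and each pair $u,v$ of equal or nonadjacent vertices.

There are $k^2N^{O(1)}$ constraints, and the words of a clique satisfy them.

Conversely, put $\epsilon=1/(32k)$, so that $\epsilon n=\ell/32$, and take a 0/1 point with at most this error. By the first kind of constraint, each block is at distance less than $\ell/16$ from some $c_v$. By the second kind, these $k$ vertices are distinct and pairwise adjacent. □

## 7 Conclusion

Under hypothesis (1), the number of constraints in a smooth program affects the running time only through a fixed polynomial. Two questions remain.

First, Theorem 6.1 concerns oracle algorithms only. It does not exclude time $2^{o(1/\epsilon^2)}L^{O(1)}$ for programs given explicitly.

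Second, the algorithm of Section 5 is randomized. An analogue of Lemma 3.6 for relative entropy might give a deterministic algorithm with the same dependence on both $q$ and $\epsilon$.
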